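# The Max-Min Fair Capacity of a SIMO Interference Channel with a Large Fixed Number of Users Is Not Computable Within Any Constant Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the largest rate that all users of a single-input multi-output (SIMO) Gaussian interference channel with constant complex gains can achieve simultaneously. If the users are restricted to power control and receive beamforming, this rate is known to be computable in polynomial time. We prove that without this restriction it has no computable constant-gap approximation. There is an absolute constant $K_0$ such that, for any fixed number $K\ge K_0$ of users and any constant $b$, no algorithm determines the max-min fair capacity of all $K$-user channels to within $b$ bits, whatever its running time. This holds even with one antenna per receiver. It also holds for the best rate of widely linear transceivers with unrestricted block length. In particular, the one-bit approximation of the two-user capacity region has no computable extension to all $K$, even if the gap may depend arbitrarily on $K$.

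**Index Terms:** Complexity, constant gap, max-min fairness, SIMO interference channel, undecidability.

## I. Introduction

In an interference channel, several transmitter-receiver pairs share one medium, and the signal of each pair disturbs the others. A basic design goal is to make the rate of the worst user as large as possible. Liu, Hong, and Dai [1] showed that in the SIMO channel the best powers and receive beamformers for this goal can be found in polynomial time. The same is true with multi-antenna transmitters and single-antenna receivers [2], whereas multiple antennas at both ends make the problem NP-hard [3]. These results concern one-symbol linear transceivers. They leave open how well one can compute the fair rate that the channel itself supports.

The standard approach to that question is to approximate the capacity within a gap independent of the gains and powers. The authors of [4] obtained a one-bit gap for two users, and [5] treated two users with multiple antennas. For more users, constant gaps are known for many-to-one and one-to-many channels [6], for symmetric channels outside an outage set [7], and under a weak-interference condition [8].

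On the negative side, exact network coding problems are undecidable [9]. The closest result is [10], which shows that the sum capacity of a scalar Gaussian interference channel with a fixed number of users can be a noncomputable number. This excludes arbitrary precision but is compatible with a constant gap. Indeed, [10] proves the same for relay networks, which do admit a gap depending only on their size [11].

We prove that, once the number of users exceeds an absolute constant, no constant gap is computable for complex interference channels. The reduction starts from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [12] and has two parts. First, we build channels on which any codes that lose only boundedly many bits at high SNR yield an approximate matrix solution of prescribed polynomial equations. Second, we find one fixed system of equations whose solutions, however large that bounded loss is, yield nearly perfect strategies for a nonlocal game.

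Several ideas are borrowed. Equations are encoded by the von Staudt construction, as in [13], and parameters enter through asymmetric complex signaling [14]. The multiscale entropy argument is in the spirit of [15] and uses score projections as in [16]. Our asymptotic matrices are a concrete form of the log-integrable operators of [17]. Lemmas 3.4 and 3.5 adapt the barycenter method for nonlinear spectral gaps [18] and the circumcenter method for unitarization [19] to the log-determinant divergence [20].

## II. Problem Formulation

Consider $K$ single-antenna transmitters and $K$ receivers with $L\ge1$ antennas each. Receiver $k$ observes

$$\mathbf y_k=\sum_{j=1}^K\mathbf h_{kj}x_j+\mathbf z_k,\qquad \mathbf z_k\sim\mathcal{CN}(\mathbf 0,\mathbf I),$$

and each transmitter has average power at most one. The channel $\mathcal H=(\mathbf h_{kj})$ is constant and known everywhere, and its entries have rational real and imaginary parts. The *max-min fair capacity* $C(\mathcal H)$ is the supremum of the rates that all users can achieve simultaneously with independent messages and vanishing error probability. Logarithms are natural.

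Identify a block of $T$ complex symbols with a vector in $\mathbb R^d$, $d=2T$, scaled so that each noise coordinate has unit variance. Let $H_{kj}$ be the real matrix representing $\mathbf h_{kj}\otimes I_T$. Widely linear transceivers that treat interference as noise achieve

$$R_T(\mathcal H)=\max_{Q_j\succeq0,\ \operatorname{tr}Q_j\le d}\ \min_k\ \frac1d\log\frac{\det\big(I+\sum_jH_{kj}Q_jH_{kj}^{\mathsf T}\big)}{\det\big(I+\sum_{j\ne k}H_{kj}Q_jH_{kj}^{\mathsf T}\big)}. \tag{1}$$

Put $R_{\rm lin}=\sup_TR_T\le C$. The problem of [1] is the case $T=1$, $Q_j=p_jI$.

A *$b$-gap algorithm* is an algorithm that, given $\mathcal H$, prints a finite or infinite list of rational numbers, all at least $R_{\rm lin}(\mathcal H)$, whose infimum is at most $C(\mathcal H)+b$. An algorithm that approximates $C$ or $R_{\rm lin}$ within a constant gives a $b$-gap algorithm for some $b$, by adding a constant to its output.

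For a real $d\times d$ matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, write

$$\tau A=\frac{\operatorname{tr}A}{d},\qquad \|A\|_p^p=\frac1d\sum_j\sigma_j^p,\qquad \nu(A)=\frac1d\sum_j\log(1+\sigma_j).$$

For rectangular matrices, $d$ is the larger dimension. The operator norm is $\|A\|$.

## III. Computational Complexity Analysis

In this section, Proposition 3.1 converts equations into channels, and Proposition 3.2 converts Turing machines into equations. Theorem 3.1 combines them.

### A. Matrix Equations and Asymptotic Solutions

Consider sequences of real matrices whose sizes $d$ tend to infinity. We suppress the sequence index. A sequence $x$

- is *tame* if the empirical distributions of $\log(1+\sigma_j(x))$ are uniformly integrable;
- is *null* if $\nu(x)\to0$;
- *vanishes in distribution* if, for every $\epsilon>0$, the fraction of its singular values above $\epsilon$ tends to zero.

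We use Weyl's inequalities

$$\sigma_{j+k-1}(x+y)\le\sigma_j(x)+\sigma_k(y),\qquad \sigma_{j+k-1}(xy)\le\sigma_j(x)\sigma_k(y). \tag{2}$$

They show that $\nu(x+y)$ and $\nu(xy)$ are at most $2\nu(x)+2\nu(y)$ for square matrices, and that sums and products of tame sequences are tame. They also show that vanishing in distribution is preserved under multiplication by a sequence with bounded $\nu$. A tame sequence is null exactly when it vanishes in distribution. Hence we can calculate with tame sequences modulo null ones, and can ignore $o(d)$ coordinates. Finally,

$$x\text{ tame and }\operatorname{rank}(x-x')=o(d)\quad\Longrightarrow\quad\nu(x)\le\nu(x')+o(1). \tag{3}$$

An *asymptotic solution* of a system of noncommutative polynomial equations assigns tame square sequences to the unknowns so that the equations hold modulo null sequences. Its *cost* is the largest $\limsup\nu$ of an unknown.

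**Lemma 3.1:**

(a) Let $A\succ0$ have bounded $\|\log A\|_1$. Along a subsequence, replacing $o(d)$ eigenvalues by $1$ makes both $A$ and $A^{-1}$ tame.

(b) Let $x$ be tame and square, with a tame one-sided inverse modulo null sequences. After a null change, $x$ is invertible and $x^{-1}$ is tame. The number $d^{-1}\log|\det x|$ is then determined up to $o(1)$.

(c) If $e$ is tame and $e^2-e$ is null, then, after a null change, $e=u\operatorname{diag}(I,0)u^{-1}$ with $u$ and $u^{-1}$ tame.

*Proof:* (a) Pass to a subsequence along which the empirical law of the log-eigenvalues converges. The limit has a finite first absolute moment. Cut off at a level that grows slowly enough for the truncated absolute moments to converge to it.

(b) Suppose $xy-I$ is null; the other case follows by transposition. For some $r=o(d)$ we have $\sigma_{d-r}(xy)\ge1/2$. By (2), $\sigma_{d-r+1-j}(x)\ge1/(2\sigma_j(y))$. Replacing the $r$ smallest singular values of $x$ by $1$ therefore gives a tame inverse. If $x'$ is another such choice, the log-singular values of $x'x^{-1}$ are uniformly integrable and tend to zero in distribution. This proves the last claim.

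(c) We use Kaplansky's formula, working modulo null sequences. The element $z=I+(e-e^{\mathsf T})^{\mathsf T}(e-e^{\mathsf T})$ satisfies $\|z^{-1}\|\le1$ and $ze=ez=ee^{\mathsf T}e$. Thus $p=ee^{\mathsf T}z^{-1}$ is a symmetric idempotent with $ep=p$ and $pe=e$. The element $I+e-p$ has inverse $I-e+p$ and conjugates $e$ to $p$. Symmetrize $p$, round its eigenvalues to $0$ or $1$, and diagonalize it. ■

An *elementary system* has finitely many unknowns $t_v$ and equations of the two forms

$$t_v=\theta_v,\qquad t_{v_4}=t_{v_1}t_{v_2}+t_{v_3}. \tag{4}$$

The *parameters* $\theta_v\in[-7,7]$ are rational scalars. We always include the equations $t_0=0$, $t_1=1$, $t_v=t_1t_v+t_0$, and $t_v=t_vt_1+t_0$. Any fixed polynomial system with integer coefficients and such parameters becomes elementary when its subexpressions are named. Bounded norms and bounded costs remain bounded, uniformly in the parameters.

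### B. From Equations to Channels

For an integer $m\ge1$, put $w=m\log4$ and $\ell=mw$.

**Proposition 3.1:** Fix an elementary system, leaving its parameter vector $\theta$ free. There are an integer $K_0$ and $K_0$-user single-antenna channels $\mathcal H(\theta,m)$, computable from $(\theta,m)$, with the following properties.

(i) If the system has a real matrix solution with all norms at most $M$, then $R_{\rm lin}(\mathcal H(\theta,m))\ge\ell/3-c$ for all $m$, where $c$ depends only on $M$.

(ii) If $C(\mathcal H(\theta,m))\ge\ell/3-B$ for all $m$, then the system has an asymptotic solution whose cost is bounded in terms of $B$ and $K_0$ only.

The proof needs two lemmas on entropy. Let $X\in\mathbb R^d$ have finite support, and let $Z\sim\mathcal N(0,I)$ be independent of it. Define

$$H_s(X)=\tfrac2dI(X;e^{s/2}X+Z),\qquad \psi_X=\mathbb E[Z\mid e^{s/2}X+Z],\qquad \Phi_s(X)=\mathbb E\,\psi_X\psi_X^{\mathsf T}.$$

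Here $-\psi_X$ is the score of $e^{s/2}X+Z$, and $\Phi_s(X)\preceq I$ is its Fisher information matrix. The I-MMSE identity [21] states that

$$\tfrac{d}{ds}H_s(X)=\delta_X(s):=1-\tau\Phi_s(X)\in[0,1].$$

If $X'$ is independent of $X$, then $\psi_{X+X'}$ is a conditional expectation of $\psi_X$. Together with data processing, this gives

$$\Phi_s(X+X')\preceq\Phi_s(X),\qquad H_s(X)\le H_s(X+X')\le H_s(X)+H_s(X'). \tag{5}$$

For a complex scalar $h$ with $0<|h|\le1$, viewed as a real matrix,

$$h^{\mathsf T}\Phi_s(hX)h\preceq\Phi_s(X), \tag{6}$$

because the left side is the Fisher matrix of the noisier vector $e^{s/2}X+h^{-1}Z$.

**Lemma 3.2:** Let $X,X'$ be independent and finitely supported, with $\mathbb E|X|^2\le d$. Suppose $H_\ell$ equals $\ell/3+O(1)$ on each of $X$, $X'$, $X+X'$, and $X+2^{-m}X'$. Then, uniformly in $d$ and $m$,

$$\int_0^\ell\Big(|\delta_X'(s)|+\tau\big(\Phi_s(X)-\Phi_s(X)^2\big)\Big)ds=O(1), \tag{7}$$

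$$H_s(X)\le s/3+O(1)\qquad\text{for }0\le s\le w. \tag{8}$$

*Proof:* Write $\Phi=\Phi_s(X)$ and $\delta=\delta_X$. The functions

$$\alpha=2\delta_{X+X'}-\delta_X-\delta_{X'},\qquad \beta=\delta_{X+2^{-m}X'}-\delta_X$$

are nonnegative by (5). Their integrals over $(-\infty,\ell]$ are $O(1)$ by hypothesis.

Let $f(Z)=\mathbb E[\psi_X\mid Z]=\mathbb E[\psi_X\mid Z,X']$. The vector $\psi_{X'}$ is a function of $(Z,X')$, and $\psi_{X+X'}$ is a conditional expectation of both $\psi_X$ and $\psi_{X'}$. Therefore

$$\mathbb E|\psi_X-f|^2\le\mathbb E|\psi_X-\psi_{X'}|^2\le2d\alpha,$$

so that $\mathbb E|f|^2\ge d(\tau\Phi-2\alpha)$.

Let $\Gamma=\operatorname{Cov}(X\mid e^{s/2}X+Z)$. Then $\nabla\psi_X=I-e^s\Gamma$ and $\mathbb E\nabla\psi_X=\Phi$. The derivative of $\mathbb E\operatorname{tr}\Gamma$ with respect to $e^s$ is $-\mathbb E\operatorname{tr}\Gamma^2$ [22]. It follows that

$$-\delta'=\mathbb E\|\nabla\psi_X\|_2^2-\tau\Phi.$$

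Since $\mathbb Ef=0$ and $\mathbb E\nabla f=\Phi$, Jensen's inequality and the Hermite expansion of $f$ give

$$\mathbb E\|\nabla\psi_X\|_2^2\ge\mathbb E\|\nabla f\|_2^2\ge\tfrac2d\,\mathbb E|f|^2-\tau\Phi^2.$$

Combining these relations yields

$$\delta'+\tau(\Phi-\Phi^2)\le4\alpha.$$

As $0\le\delta\le1$, this proves (7).

Next, (5) gives $\delta_{X'}(s)\le\delta_{X+2^{-m}X'}(s+w)$ and $\delta(s)\le\delta_{X'}(s)+\alpha(s)$. Hence

$$\delta(s)\le\delta(s+w)+\alpha(s)+\beta(s+w).$$

For $s\in[0,w]$ and $0\le j<m$, iteration gives $\delta(s)\le\delta(s+jw)+\eta(s)$, where

$$\eta(s)=\sum_{k=0}^{m-1}(\alpha+\beta)(s+kw),\qquad \int_0^w\eta=O(1).$$

By (7), the average of $\delta(s+jw)$ over $j$ is within $O(1/m)$ of $\ell^{-1}\int_0^\ell\delta\le1/3+O(1/\ell)$. Thus $\delta(s)\le1/3+O(1/m)+\eta(s)$ on $[0,w]$. Integrating, and using $w=O(m)$ and $H_0(X)\le\log2$, proves (8). ■

**Lemma 3.3:** For independent finitely supported $X$ and $N$,

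$$-\tau\log\big(\Phi_s(X)+\Phi_s(N)\big)\le H_s(X)+H_s(N)-H_s(X+N).$$

*Proof:* Let $\tilde X=e^{s/2}X+Z_1$ and $\tilde N=e^{s/2}N+Z_2$, with independent standard Gaussian noises. Given $\tilde X+\tilde N$, the score of $\tilde X$ is the difference of the two unconditional scores. Its mean Fisher matrix is therefore $\Phi_s(X)+\Phi_s(N)$.

A vector with Fisher matrix $J$ has differential entropy at least $\frac12\log\det(2\pi eJ^{-1})$, by Stam's inequality [23]. By concavity of $\log\det$,

$$\tfrac2dh(\tilde X\mid\tilde X+\tilde N)\ge\log(2\pi e)-\tau\log\big(\Phi_s(X)+\Phi_s(N)\big).$$

The conditional entropy equals $h(\tilde X)+h(\tilde N)-h(\tilde X+\tilde N)$. Removing $Z_2$ cannot increase $h(\tilde X+\tilde N)$, and the claim follows. ■

*Proof of Proposition 3.1:* **The channel.** Receiver $k$ observes $2^{m^2}(X_k+N_k)+Z_k$, where $N_k=\sum_{j\ne k}h_{kj}X_j$. The SNR is thus $e^\ell$. We say that $k$ *hears* $j$ if $h_{kj}\neq0$. This coefficient is $1$ unless another is specified.

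The *core users* are three *frame users* $1,2,3$, who all hear each other, and the users in the following table. There are users $\mathsf A_v,\mathsf B_v,\mathsf C_v$ for each unknown, and users $\mathsf E,\mathsf E',\mathsf E''$ for each equation of the second form in (4). Each has a transmit pattern $x$ (a column) and a receive pattern $y$ (a row). Letters denote free entries, except that $q_0$ is the fixed entry $0$.

| User | $x$ | $y$ | Hears |
|---|---|---|---|
| $\mathsf A_v$ | $(0,1,0)$ | $(-p_v,1,0)$ | each $\mathsf E''$ with $v_2=v$ |
| $\mathsf B_v$ | $(0,0,1)$ | $(-q_v,0,1)$ | each $\mathsf E'$ with $v_3=v$; each $\mathsf E''$ with $v_4=v$; $\mathsf G$ if $v=1$ |
| $\mathsf C_v$ | $(0,1,r_v)$ | $(0,1,0)$ | |
| $\mathsf E$ | $(0,0,1)$ | $(-q,-r,1)$ | $\mathsf C_{v_1},\mathsf E',\mathsf E''$ |
| $\mathsf E'$ | $(1,0,q')$ | $(1,0,0)$ | |
| $\mathsf E''$ | $(1,p'',q'')$ | $(1,0,0)$ | |
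| $\mathsf G$ | $(u,0,1)$ | $(0,0,1)$ | |
| $\mathsf G'$ | $(1,0,0)$ | $(1,0,0)$ | frame user $1$, with coefficient $\mathrm i=\sqrt{-1}$ |

In addition, frame user $a$ hears every user whose $x_a$ is a fixed $0$, and is heard by every user whose $y_a$ is a fixed $0$. For each equation $t_v=\theta_v$, user $\mathsf A_v$ hears frame user $1$ with coefficient $(1+\theta_v\mathrm i)/8$.

Three kinds of auxiliary users complete the channel.

- Each core user $k$ has two *companions* $k',k''$. User $k$ hears both, and $k'$ hears $k''$.
- Each core user or companion, with input $X$, has a *twin*, with input $X'$, who hears nobody.
- For each such pair and each $Y\in\{X+X',\,X+2^{-m}X'\}$, there are two *probes*. The interference at the first is $Y$. The interference at the second is $Y$ plus the input of the first.

The number $K_0$ of users does not depend on $\theta$ or $m$.

**Proof of (i).** We may assume that the solution has even size $d'$. Set $p_v=q_v=r_v=t_v$ and $u=I$. For each equation, set $r=t_{v_1}$, $p''=t_{v_2}$, $q=q'=t_{v_3}$, and $q''=t_{v_4}$. Identify $\mathbb R^{3d'}$ isometrically with $\mathbb C^{3d'/2}$ in such a way that $\mathrm i(\xi,0,0)=(0,\xi,0)$.

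Each user sends a unit-variance white signal on a $d'$-dimensional real subspace. A core user takes the range of its $x$, where frame users have the coordinate patterns. Its companions take two orthogonal halves of $\ker y$. A twin takes the subspace of its partner, and the corresponding probes take two orthogonal halves of the orthogonal complement.

For a core user, $yx=I$ and $y$ annihilates all interference. For the other users, signal and interference are orthogonal. Projecting out the interference therefore leaves $d'$ singular values of size at least a constant times $2^{m^2}$, where the constant depends only on $M$. This proves (i).

**Proof of (ii).** All $O(1)$ terms below depend only on $B$ and $K_0$. By Fano's inequality, for each $m$ there are independent finitely supported inputs with $\mathbb E|X_k|^2\le d$ and

$$H_\ell(X_k+N_k)-H_\ell(N_k)\ge\ell/3-O(1)\quad\text{for all }k. \tag{9}$$

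By taking independent repetitions, assume $d\ge m$ and $3\mid d$.

Every input has $H_\ell\ge\ell/3-O(1)$ by (5) and (9). Every received signal has $H_\ell\le\ell+O(1)$ by the power constraint. Adding (9) for two probes gives $H_\ell(Y)\le\ell/3+O(1)$. Hence Lemma 3.2 applies to every core user and companion.

Let $k$ be a core user. Adding (9) for its companions gives $H_\ell(X_{k'}+X_{k''})\ge2\ell/3-O(1)$. With (9) for $k$, this implies

$$H_\ell(X_k+N_k)\ge\ell-O(1),\qquad H_\ell(N_k)-H_\ell(X_{k'}+X_{k''})=O(1).$$

The slope of $H_s$ is at most one, and $H_s(N_k)-H_s(X_{k'}+X_{k''})$ is nondecreasing in $s$ by (5). Using (8) and subadditivity, we obtain for $0\le s\le w$

$$H_s(X_k+N_k)\ge s-O(1),\quad H_s(N_k)\le\tfrac{2s}3+O(1),\quad H_s(X_k)=\tfrac s3+O(1). \tag{10}$$

Divide $[0,w]$ into $\lfloor\sqrt m\rfloor$ equal intervals. On one of them, the integrals in (7), summed over the core users, total $O(m^{-1/2})$. By (10), each $\delta_{X_k}$ has mean $1/3+O(m^{-1/2})$ there. So this interval contains a scale $s$ at which, for all core users and as $m\to\infty$,

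$$\tau\Phi_s(X_k)=\tfrac23+o(1),\qquad \tau\big(\Phi_s(X_k)-\Phi_s(X_k)^2\big)=o(1).$$

Let the columns of $V_k$ be orthonormal eigenvectors for the $d/3$ smallest eigenvalues of $\Phi_s(X_k)$. Then $V_k^{\mathsf T}\Phi_s(X_k)V_k$ is null. Put $U_k=V_k^{\mathsf T}\Phi_s(N_k)$. By (5) and (6), whenever a core user $k$ hears a core user $j$,

$$U_kh_{kj}V_j\ \text{is null}. \tag{11}$$

Moreover, $U_kV_k$ differs by a null sequence from

$$G_k=V_k^{\mathsf T}\big(\Phi_s(X_k)+\Phi_s(N_k)\big)V_k\preceq2I.$$

Lemma 3.3, (10), and eigenvalue interlacing give $\|\log G_k\|_1=O(1)$. By Lemma 3.1(a), along a subsequence $U_kV_k$ has, modulo null sequences, a tame inverse with $\nu=O(1)$.

From now on we calculate modulo null sequences. Multiply $U_k$ by this inverse, so that $U_kV_k=I$. The matrix $F=[V_1\ V_2\ V_3]$ has the stack of $U_1,U_2,U_3$ as a left inverse, and so is invertible by Lemma 3.1(b).

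For each core user put $x=F^{-1}V_k$ and $y=U_kF$. By (11), these have the fixed zeros of the table. Exactly one position $a$ is a fixed zero in neither pattern, so $y_ax_a=I$. Replacing $x$ by $xy_a$ and $y$ by $x_ay$ puts both in the form of the table. All entries have $\nu=O(1)$.

The links of the table now give

$$q_{v_4}=r_{v_1}p_{v_2}+q_{v_3},\qquad q_1u=I.$$

In particular, $q_v=r_1p_v=r_vp_1$, and $q_1,r_1,p_1$ are invertible. Hence $r_{v_1}p_{v_2}=q_{v_1}q_1^{-1}q_{v_2}$, and $t_v=q_vu$ satisfies all equations of the second form in (4).

Finally, write $F^{-1}\mathrm iV_1=(\xi_1,\xi_2,\xi_3)$. User $\mathsf G'$ gives $\xi_1=0$. For each parameter, user $\mathsf A_v$ then gives $p_v=\theta_v\xi_2$. Since $\theta_1=1$, we get $p_v=\theta_vp_1$, and so $t_v=\theta_v$. ■

### C. From Turing Machines to One Fixed System

In a nonlocal game, two players receive random questions $x,y$ and return answers $a,b$ without communicating. Call $((x,a),(y,b))$ a *losing pair* if these questions have positive probability and these answers are rejected. The *entangled value* is the supremum of the winning probability over finite-dimensional shared states and local measurements. We use two published results.

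**Fact 1** ($\mathrm{MIP}^*=\mathrm{RE}$, with a synchronous perfect strategy [12]). From a Turing machine $\mathsf M$ one can compute a finite game with the following properties. If $\mathsf M$ halts, there are orthogonal projections $P_{x,a}$ on a finite-dimensional space with $\sum_aP_{x,a}=I$ and with $P_zP_{z'}=0$ for all losing pairs $(z,z')$. If $\mathsf M$ does not halt, the entangled value is at most $1/2$.

**Fact 2** (property (T) of $\mathrm{SL}_3(\mathbb Z)$; see [24]). There is $\gamma>0$ such that, for every prime $p$ and every Hilbert-space-valued function $f$ on $\mathrm{SL}_3(\mathbb F_p)$,

$$\gamma\,\mathbb E_g\|f(g)-\mathbb Ef\|^2\le\mathbb E_{g,s}\|f(g)-f(gs)\|^2.$$

Here $g$ is uniform on the group, and $s$ is uniform on the six elementary matrices with off-diagonal entry $1$.

**Proposition 3.2:** There are one elementary system $\mathcal U(\theta)$, a constant $M$, and a computable map $(\mathsf M,n)\mapsto\theta(\mathsf M,n)$ with the following properties.

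(i) If $\mathsf M$ halts, then for every $n$ the system $\mathcal U(\theta(\mathsf M,n))$ has a real matrix solution with all norms at most $M$.

(ii) If $\mathsf M$ does not halt, then for every $B$ there is an $n$ for which it has no asymptotic solution of cost at most $B$.

We again need two lemmas. For $A,A'\succ0$, define

$$\operatorname{dist}(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_1,$$

$$\Delta(A,A')=2\tau\log(A+A')-\tau\log A-\tau\log A'.$$

The first is a metric [25]. Both are unchanged by a common congruence and by inverting both arguments. In terms of the eigenvalues $\lambda_j$ of $A^{-1}A'$, we have $\Delta=\frac1d\sum_j\log(2+\lambda_j+\lambda_j^{-1})$. Hence $\operatorname{dist}\le\Delta\le\operatorname{dist}+\log4$. Also, $\operatorname{dist}(I,xx^{\mathsf T})\le2\nu(x)+2\nu(x^{-1})$.

**Lemma 3.4:** Let $\pi$ be a real representation of $\mathrm{SL}_3(\mathbb F_p)$ with $\Delta(I,\pi(s)\pi(s)^{\mathsf T})\le B$ for the six generators $s$. Then there is $A\succ0$ with $\pi(g)A\pi(g)^{\mathsf T}=A$ for all $g$ and $\operatorname{dist}(I,A)\le4+4B/\gamma$.

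*Proof:* Put $A_g=\pi(g)\pi(g)^{\mathsf T}$. Let $A$ minimize $\mathbb E_g\Delta(A,A_g)$ among invariant positive definite matrices. A minimizer exists by coercivity.

Apply the congruence that sends $A$ to $I$. The representation becomes orthogonal, and the $A_g$ become orthogonal conjugates of $A^{-1}$. The gradient is proportional to $2\mathbb E(I+A_g)^{-1}-I$. This matrix is itself invariant, so it is zero.

Let $f_t(x)=x/(x+t)$. We have shown $\mathbb Ef_1(A_g)=I/2$, so $0\preceq\mathbb Ef_t(A_g)\preceq I/2$ for $t\ge1$. Therefore

$$\mathbb E\|f_t(A_g)-\mathbb Ef_t(A_g)\|_2^2\ge\tau\big(f_t(A^{-1})^2-\tfrac12f_t(A^{-1})\big).$$

The integral of the right side against $dt/t$ over $[1,\infty)$ is at least $\frac12\tau\log(I+A^{-1})-1$.

On the other hand, $f_t$ is operator monotone with values in $[0,1]$. Hence

$$\|f_t(A_g)-f_t(A_{gs})\|_2^2\le\|f_t(A_g)-f_t(A_{gs})\|_1\le\tau\big(2f_t(A_g+A_{gs})-f_t(A_g)-f_t(A_{gs})\big).$$

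The integral of the last expression against $dt/t$ over $(0,\infty)$ is $\Delta(A_g,A_{gs})\le B$.

Fact 2 now gives $\tau\log(I+A^{-1})\le2+2B/\gamma$. Since also $\mathbb Ef_1(A_g^{-1})=I/2$, the same argument bounds $\tau\log(I+A)$. Add the two bounds. ■

**Lemma 3.5:** For all $B$, $r$, and $\epsilon>0$, the following holds when $n$ is large enough, independently of $d$. Let $\mathcal G$ be a list of $r$ invertible $d\times d$ matrices that includes $I$. Suppose a product $\omega$ of $n$ independent uniform elements of $\mathcal G$ satisfies $\mathbb E\operatorname{dist}(I,\omega\omega^{\mathsf T})\le B$. Then there is $A\succ0$ with

$$\operatorname{dist}(I,A)\le B+2+n\max_{g\in\mathcal G}\operatorname{dist}(I,gg^{\mathsf T})$$

such that each $A^{-1/2}gA^{1/2}$, $g\in\mathcal G$, is the sum of an orthogonal matrix, a matrix of norm at most $e^\epsilon-1$, and a matrix of rank at most $6\epsilon d$.

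*Proof:* Put $B'=B+2$. Let $F_j(A)=\mathbb E\Delta(A,\omega\omega^{\mathsf T})$ for products of length $j$, and let $A_j$ attain its minimum $\mu_j\ge0$. By invariance,

$$\mu_{j+1}=\mathbb E_gF_j(g^{-1}A_{j+1}g^{-\mathsf T})\ge\mu_j.$$

Since $\mu_n\le B'$, some $j<n$ has $\mu_{j+1}-\mu_j\le B'/n$. The matrices $C_g=g^{-1}A_{j+1}g^{-\mathsf T}$ then satisfy

$$F_j(C_g)\le\mu_j+rB'/n. \tag{12}$$

Take $A=A_j$. The bound on $\operatorname{dist}(I,A)$ follows from the triangle inequality.

Apply the congruence that sends $A$ to $I$. Write $W$ for the image of $\omega\omega^{\mathsf T}$ and $e^H$ for the image of $C_g$. For $n\ge rB'$, the triangle inequality gives $\|H\|_1\le2B'+1$. With probability at least $1/2$ we have $\operatorname{dist}(I,W)\le2B'$. On this event, $\operatorname{dist}(e^{tH},W)\le4B'+1$ for all $t\in[0,1]$.

Direct differentiation gives

$$\frac{d^2}{dt^2}\Delta(e^{tH},W)=2\|Q^{1/2}H(I-Q)^{1/2}\|_2^2,\qquad Q=(I+e^{-tH/2}We^{-tH/2})^{-1}.$$

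On the above event, all but $\epsilon d$ eigenvalues of $Q$ lie in $[\kappa,1-\kappa]$, where $\kappa=(1+e^{(4B'+1)/\epsilon})^{-1}$. Compressing $H$ to the corresponding eigenspace changes it by rank at most $2\epsilon d$.

Suppose $H$ has more than $3\epsilon d$ eigenvalues of modulus above $\epsilon$. Then the second derivative is at least $2\kappa^2\epsilon^3$ on the event, and is nonnegative off it. As $t=0$ minimizes $F_j(e^{tH})$, we get $F_j(e^H)-\mu_j\ge\kappa^2\epsilon^3/2$. This contradicts (12) for large $n$.

Thus, in the new coordinates, every $\log C_g$ has norm at most $\epsilon$ apart from a term of rank at most $3\epsilon d$. In these coordinates $C_I^{-1/2}gC_g^{1/2}$ is orthogonal, which proves the lemma. ■

*Proof of Proposition 3.2:* **Step 1: a large system.** Take the game of Fact 1. The system $\mathcal S_n$ has unknowns $P_z$ subject to

$$P_z^2=P_z,\qquad\sum_aP_{x,a}=1,\qquad P_zP_{z'}=0\ \text{ for losing pairs}. \tag{13}$$

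Let $\mathcal G$ be the list consisting of $1$ and all $g_z=1-2P_z$, and let $r$ be its length. For each word $\omega$ in $\mathcal G$ of length at most $n$, add an unknown $t_\omega$ equal to its product.

By naming partial sums and the elements $1-P_z$, we make $\mathcal S_n$ elementary, with $0$ and $1$ as its only parameters. The equation $t_0=0$ follows from $t_1=1$ and $t_1=t_1t_1+t_0$. If $\mathsf M$ halts, $\mathcal S_n$ has a solution by contractions, which we can make real by doubling the dimension.

We will store all unknowns of $\mathcal S_n$ in one block-diagonal matrix. Choose a large odd prime $p$, put $N=p^2+p+1$, and label the positions $0,\dots,N-1$ by unknowns so that:

- each equation $t_{v_4}=t_{v_1}t_{v_2}+t_{v_3}$ occupies four consecutive positions, labeled $v_1,\dots,v_4$;
- each $t_\omega$ with $|\omega|=n$ labels at least $N/(2r^n)$ positions.

Let $\Pi_0$ be a permutation matrix whose cycles are the sets of equally labeled positions. Let $Y_1$ and $Y_2$ be the diagonal $0/1$ matrices marking, respectively, the positions of $t_1$ and the first positions of the equations.

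Let $\chi$ be the quadratic character of $\mathbb F_p$. The group $\mathrm{SL}_3(\mathbb F_p)$ acts on the real functions $\varphi$ on $\mathbb F_p^3\setminus\{0\}$ that satisfy $\varphi(cv)=\chi(c)\varphi(v)$. This gives a representation $\rho$ by $N\times N$ signed permutation matrices.

Only scalars commute with $\rho$. Indeed, the group is transitive on pairs of independent vectors, so an invariant kernel satisfies $k(u,v)=k(cu,v)=\chi(c)k(u,v)$ on such pairs and vanishes there. Transitivity on nonzero vectors makes the remaining diagonal constant.

Each of the six generators $\rho(s)$ has the form $(I-2Y)\Pi$, with $Y$ a diagonal $0/1$ matrix and $\Pi$ a permutation matrix. Altogether we have seven permutation matrices and eight diagonal $0/1$ matrices. Call them the *program*.

**Step 2: the fixed system.** Below, the inverse of an unknown is a further unknown with its defining equation. The first equations of $\mathcal U$ involve unknowns $S,D,e,f$, of which $S$ and $D$ are invertible:

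$$e^2=e,\quad De=eD=e,\quad DS=\lambda(1-e+\mu e)SD,\quad Sf=f,\quad efe=\kappa e. \tag{14}$$

The parameters are $\lambda=1+1/N$, $\mu=\lambda^{-N}$, and $\kappa=1/N$. In the *intended solution*, $S$ is the cyclic shift $j\mapsto j+1$, $D=\operatorname{diag}(\lambda^j)$, $e$ is the projection on position $0$, and every entry of $f$ is $1/N$.

For each program matrix we add unknowns $Y,Q$, a parameter $\vartheta$, and the equations

$$YD=DY,\quad QD=DQ,\quad QY=YQ,\quad Q=Y+\beta S^{-1}QS,\quad Qe=\vartheta e. \tag{15}$$

For a diagonal program matrix, represented by $Y$, we also add $Y^2=Y$. For a permutation, represented by an invertible unknown $\Pi$, we add $\Pi D=Y\Pi$ and $\Pi f=f$.

In both cases the intended $Y$ is diagonal. Its entries $\bar y_j$ lie in a finite *digit set*, namely $\{0,1\}$ or $\{\lambda^0,\dots,\lambda^{N-1}\}$. Choose a rational $\beta\in(0,1/2]$ so small that different digit strings of the same length, at most $N$, have different sums $\sum_j\beta^jy_j$. Set

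$$\vartheta=(1-\beta^N)^{-1}\sum_{j<N}\beta^j\bar y_j\in[0,6].$$

Finally, add an unknown $X$. With $X_j=S^{-j}XS^j$, impose

$$XD=DX,\quad\Pi_0X=X\Pi_0,\quad Y_1(X-1)=0,\quad Y_2(XX_1+X_2-X_3)=0, \tag{16}$$

where $\Pi_0,Y_1,Y_2$ stand for their unknowns. Let $\mathcal U$ be the elementary form of all these equations. Only its parameters depend on $(\mathsf M,n)$.

If $\mathsf M$ halts, tensor the intended solution with an identity matrix and place the solution of $\mathcal S_n$ on the diagonal of $X$. Take $Q=\sum_{j\ge0}\beta^jS^{-j}YS^j$ in (15). All these matrices have norm at most $6$, which proves (i).

**Step 3: every asymptotic solution has the intended form.** We calculate modulo null sequences. Write $e$ as in Lemma 3.1(c), and take normalized log-determinants in the equation for $DS$ in (14). By Lemma 3.1(b),

$$\log\lambda+\frac{\operatorname{rank}e}{d}\log\mu\to0.$$

After changes in $o(d)$ dimensions, we may therefore assume $d=N\operatorname{rank}e$. Write $e=vv'$, where $v,v'$ are tame and $v'v=I$.

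We claim that $DS^jv=\lambda^jS^jv$ for $0\le j<N$, and that $eS^jv=0$ for $0<j<N$. The case $j=0$ is clear. If the claim holds for $j-1$, then (14) gives

$$DS^jv=\lambda^j(1-e+\mu e)S^jv. \tag{17}$$

Multiplying by $e$ gives $(1-\lambda^{j-N})eS^jv=0$, and the claim follows for $j<N$.

The square matrix $V=[v\ \ Sv\ \cdots\ S^{N-1}v]$ has a left inverse with block rows $v'S^{-j}\Lambda_j(D)$, where the $\Lambda_j$ are the Lagrange polynomials for the nodes $\lambda^j$. By Lemma 3.1(b), we may take $V$ invertible with tame inverse.

In the basis $V$, the unknowns $D$ and $e$ have their intended values tensored with $I$. Equation (17) for $j=N$ gives $(D-\lambda^N)(1-e)S^Nv=0$, so $(1-e)S^Nv=0$. Hence $S$ is the cyclic shift, except possibly for its corner block. The last two equations in (14) force every block in the first column of $f$ to be $I/N$, and the corner block to be $I$.

Anything commuting with $D$ is block diagonal. In (15), the blocks therefore satisfy

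$$q_0=\vartheta,\qquad q_j=y_j+\beta q_{j+1},\qquad q_jy_j=y_jq_j,$$

with indices modulo $N$. Each $y_j$ is annihilated by the polynomial whose simple roots are the digits.

By induction, $y_0,\dots,y_{j-1}$ are polynomials in $q_j$. Indeed, if this holds for $j$, then $y_j$ commutes with them all. The element $q_{j+1}=\beta^{-j-1}(\vartheta-\sum_{k\le j}\beta^ky_k)$ takes different values on their different joint spectral idempotents, so interpolation proves the statement for $j+1$.

The identity $\sum_j\beta^jy_j=(1-\beta^N)\vartheta$ now forces $y_j=\bar y_jI$. For a permutation, $\Pi D=Y\Pi$ fixes the positions of the nonzero blocks of $\Pi$, and $\Pi f=f$ makes them identities. So the whole program has its intended value. By (16), the diagonal blocks of $X$ form an asymptotic solution of $\mathcal S_n$.

**Step 4: a bound independent of $n$.** Suppose that, for some $B$ and every $n$, there is an asymptotic solution of cost at most $B$. In this step, $O(1)$ bounds hold far enough along the sequence and depend on $B$ but not on $n$.

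Consider the exact representation $\pi(g)=V(\rho(g)\otimes I)V^{-1}$. Its six generators and their inverses are, modulo null sequences, fixed polynomials in the unknowns. So they have $\nu=O(1)$, and Lemma 3.4 gives an invariant $A$ with $\operatorname{dist}(I,A)=O(1)$.

Since only scalars commute with $\rho$, we have $A=V(I\otimes R^2)V^{\mathsf T}$ for some $R\succ0$. Thus $V'=V(I\otimes R)$ and its inverse have $\nu=O(1)$. For fixed $n$, the sequence $\|\log R\|_1$ is bounded. By Lemma 3.1(a), we may pass to a subsequence and make $R$ and $R^{-1}$ tame. By (3), this preserves the bounds on $V'$ and its inverse.

The diagonal blocks of $V'^{-1}XV'$ form an asymptotic solution of $\mathcal S_n$, and their average $\nu$ is $O(1)$. By the labeling, $\mathbb E\,\nu(t_\omega)=O(1)$ for a uniform word of length $n$.

By Lemma 3.1(c), we can choose the $g_z$ to be exact involutions. The inverse of a word is then its reversal, which has the same distribution. Hence

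$$\mathbb E\operatorname{dist}(I,\omega\omega^{\mathsf T})=O(1). \tag{18}$$

**Step 5: a nearly perfect strategy.** Neither $r$ nor the bound (18) depends on $n$. So Lemma 3.5 applies with $\epsilon=\epsilon_n\to0$.

For fixed $n$, the conjugating matrices $A^{\pm1/2}$ of that lemma have bounded $\nu$. The errors in (13) therefore still vanish in distribution after conjugation. Choose one sufficiently late term for each $n$. This gives a single sequence in which the errors in (13), and the differences $g_z-O_z$ for suitable orthogonal matrices $O_z$, all vanish in distribution.

Since $g_z^2=I$, it follows from (2) that $\|O_z-O_z^{\mathsf T}\|_2\to0$. The matrices $\tilde P_z=(2I-O_z-O_z^{\mathsf T})/4$ thus satisfy $0\preceq\tilde P_z\preceq I$, and they satisfy (13) with errors tending to zero in $\|\cdot\|_2$.

For each question $x$, multiply the $\tilde P_{x,a}$ on both sides by $\phi(\sum_a\tilde P_{x,a})$, where $\phi(t)=\max\{t,1\}^{-1/2}$. Then add the remainder to one answer, so that they sum to $I$. This changes them by $o(1)$ in $\|\cdot\|_2$ and produces valid measurements.

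Let both players use these measurements on a maximally entangled state. Given the questions, a losing pair $(z,z')$ has probability $\tau(\tilde P_z\tilde P_{z'})+o(1)\to0$. So the entangled value is $1$, and $\mathsf M$ halts by Fact 1. This proves (ii). ■

### D. The Main Result

**Theorem 3.1:** There is an absolute constant $K_0$ such that, for all fixed $K\ge K_0$, $L\ge1$, and $b\ge0$, no $b$-gap algorithm exists for the $K$-user complex SIMO interference channel with $L$ receive antennas. In particular, no algorithm approximates $C$, $R_{\rm lin}$, or any quantity between them, to within an additive constant on all such channels.

*Proof:* Apply Proposition 3.1 to the system $\mathcal U$ of Proposition 3.2. This fixes $K_0$ and a constant $c$, which we take to be an integer. Adding isolated users with the same direct gain, or receive antennas with zero gains, changes neither $C$ nor $R_{\rm lin}$. So it suffices to treat $K=K_0$ and $L=1$.

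Suppose a $b$-gap algorithm exists, and consider the following procedure.

> **Algorithm 1: Deciding whether $\mathsf M$ halts**
>
> **S1.** Interleave a run of $\mathsf M$ with runs of the $b$-gap algorithm on all channels $\mathcal H(\theta(\mathsf M,n),m)$, $n,m\ge1$.
>
> **S2.** If $\mathsf M$ stops, answer "halts."
>
> **S3.** If the run for some $(n,m)$ prints a number below $\frac13m^2\log4-c$, answer "does not halt."

If $\mathsf M$ halts, part (i) of the two propositions gives $R_{\rm lin}\ge\ell/3-c$ for all these channels. Step S3 never applies, and step S2 eventually does.

If $\mathsf M$ does not halt, part (ii) of the two propositions gives $n$ and $m$ with $C<\ell/3-c-b$. The run on that channel eventually triggers step S3.

Algorithm 1 thus decides the halting problem, which is impossible. ■

## IV. Consequences

Fix $K\ge K_0$.

*Capacity regions.* Suppose a rate region is within $b$ bits per user of the capacity region for every channel. Its largest symmetric rate is then within $b$ bits of $C$. By Theorem 3.1, that rate cannot be evaluated by any algorithm, even approximately.

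*Converse bounds.* A $b$-gap algorithm may print infinitely many numbers. So for every algorithmically enumerable family of valid upper bounds on $C$, and every $b$, there is a channel on which all bounds of the family exceed $C$ by more than $b$.

*Symbol extensions.* For a given $T$, the rate (1) can be computed to any accuracy by searching a compact set. Hence there is no computable block length $T(\mathcal H)$ for which $R_{\rm lin}(\mathcal H)-R_{T(\mathcal H)}(\mathcal H)$ stays bounded.

## V. Conclusion

We studied max-min fairness in the complex SIMO interference channel without the restriction to one-symbol transceivers. For a sufficiently large fixed number of users, neither the fair capacity nor the best widely linear rate can be computed to within any constant gap. This contrasts with the polynomial time solvability of the one-symbol problem [1] and with the one-bit result for two users [4].

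The theorem is a worst-case statement. The constant $K_0$ is large and has not been optimized, and the proof uses complex gains. The corresponding questions for three users, for real gains, and for the sum capacity are not settled here.
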